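\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}

\title{Defensive Forecasting from the Least Upper Bound Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk, Takemura, and Shafer showed that a forecaster of binary labels can
keep any continuous gambling strategy from making money. The usual proof
distinguishes three kinds of moves by the gambler and appeals to the
intermediate value theorem, which is itself a special case of the result.
We give a proof in which one formula defines the forecast and two
one-sentence checks verify it. It uses only the least upper bound axiom
and the definition of continuity. The device is Bolzano's supremum; the
point is that a part of his argument already proves the whole theorem.
\end{abstract}

\section{Introduction}

Consider a game in which Forecaster repeatedly names a probability
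$p_n\in[0,1]$ and Reality answers with a label $y_n\in\{0,1\}$. A third
player, Skeptic, tries to discredit the forecasts by betting against them.
The main theorem of Vovk, Takemura, and Shafer \cite{VTS} says that if
Skeptic's stake depends continuously on the forecast, Forecaster can deny
him any gain, whatever Reality does.

The simplest proofs we know, from the original one to those in
\cite{PR,NR}, have Forecaster play $0$, $1$, or a root of Skeptic's stake
function, according to the signs that this function takes. They are short
because the existence of the root is left to the intermediate value
theorem. But Forecaster never needs to know that the stake vanishes. For
each label he needs one inequality, and each inequality can be had
directly.

In \S\ref{sec:game} we recall the game. In \S\ref{sec:result} we prove the
theorem and compare the proof with the usual one. The saving is modest in
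absolute terms, as it must be for so short a result: the new proof,
complete from the axioms, is about as long as the old one is with its
existence step left to a citation. In \S\ref{sec:examples} we apply the
same argument to some discontinuous moves by Skeptic, and in
\S\ref{sec:algorithm} to bisection. The sources of the ideas are given in
\S\ref{sec:related}.

\section{The gambling framework}\label{sec:game}

The following is Binary Forecasting Game II of \cite{VTS}. The set
$\mathbf{X}$ of objects is arbitrary, and every move is seen by all
players as soon as it is made.

\medskip
\noindent\textbf{Players:} Reality, Forecaster, Skeptic

\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\kill
\>$\K_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals an object $x_n\in\mathbf{X}$.\\
\>\>Skeptic chooses a continuous function $S_n:[0,1]\to\mathbb{R}$.\\
\>\>Forecaster chooses a forecast $p_n\in[0,1]$.\\
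\>\>Reality chooses a label $y_n\in\{0,1\}$.\\
\>\>$\K_n:=\K_{n-1}+S_n(p_n)(y_n-p_n)$.
\end{tabbing}

Here $S_n(p)$ is the number of tickets, each paying $y_n$, that Skeptic
will buy if their price is $p$, and $\K_n$ is his capital. He is free to
sell tickets and to go into debt.

\section{Defeating Skeptic without finding a root}\label{sec:result}

Suprema are taken in $[0,1]$, so that every subset of $[0,1]$ has one and
$\sup\emptyset=0$.

\begin{theorem}[{\cite[Theorem 1]{VTS}}]\label{thm:main}
Forecaster can play so that $\K_n\le\K_{n-1}$ for all $n\ge1$, however
Skeptic and Reality move.
\end{theorem}

\begin{proof}
Let Forecaster play
\begin{equation}\label{eq:sup}
  p_n:=\sup\{q\in[0,1]:S_n(q)>0\}.
\end{equation}
\begin{itemize}
\item If $y_n>p_n$, then $S_n\le0$ on $(p_n,y_n]$, and continuity gives
  $S_n(p_n)\le0$.
\item If $y_n<p_n$, then $p_n>0$, so the set in \eqref{eq:sup} has points
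  arbitrarily close to $p_n$, and continuity gives $S_n(p_n)\ge0$.
\end{itemize}
Hence $S_n(p_n)(y_n-p_n)$ is never positive.
\end{proof}

This completes the proof; nothing below is needed for it. From now on we
fix a round and drop the index $n$.

\subsection{Comparison with the usual proof}

The intermediate value theorem is the one nontrivial case of
Theorem~\ref{thm:main}. Indeed, suppose $S(0)>0>S(1)$, and let $p$ satisfy
$S(p)(y-p)\le0$ for both labels. The label $1$ excludes $p=0$, the label
$0$ excludes $p=1$, and the two inequalities then say that $S(p)=0$. For
every other $S$, one of the endpoints is a suitable forecast. A proof that
cites the intermediate value theorem therefore cites all of the
difficulty, and its proof has to be counted in a comparison.

With the textbook supremum proof written out, the usual argument has the
following steps.
\begin{enumerate}
\item Sort the functions $S$ into three classes, prescribe a forecast for
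  each, and check each prescription.
\item To show that the classes are exhaustive, pass to an interval at
  whose ends $S$ has opposite signs, and fix the orientation. (The version
  in \cite{PR} avoids this step by testing $S(1)$ and $S(0)$ first.)
\item Take the supremum of the points where $S$ is positive.
\item Use the signs at the ends to deal with the possibility that the
  supremum is an endpoint.
\item Obtain an inequality from each side by continuity.
\item Combine the two inequalities to get a root.
\end{enumerate}
Our proof consists of steps 3 and 5, with nothing added. The others can go
because the inequality from the right is unavailable only at $p=1$, where
no label lies to the right, and the inequality from the left only at
$p=0$, where no label lies to the left. The factor $y-p$ thus does the
work of both the endpoint hypotheses and the three-way classification.

\subsection{Necessity of the axiom}

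The one property of $\mathbb{R}$ that we used beyond the ordered field
axioms cannot be dropped: the theorem fails over every ordered field that
lacks it. The counter-example is the standard one for the intermediate
value theorem (see \cite{Propp}).

Let $B$ be a nonempty subset of such a field that has upper bounds but no
least one. After an increasing affine change of variable, $0\in B$ and $1$
is an upper bound. Put $S(q):=-1$ if $q$ is an upper bound of $B$, and
$S(q):=1$ otherwise. Every upper bound exceeds another upper bound, and
every other point is below an element of $B$. So $S$ is locally constant,
hence continuous, and $S(0)=1$, $S(1)=-1$. If $S(p)=1$, then $p<1$ and
Skeptic gains when $y=1$. If $S(p)=-1$, then $p>0$ and he gains when
$y=0$.

\subsection{A variant using calculus}

A reader willing to take elementary calculus for granted can also dispense
with the distinction between $y>p$ and $y<p$. Let $p$ maximize
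$F(q):=\int_0^q S(u)\,du$ over $[0,1]$. The function
$t\mapsto F(p+t(y-p))$ on $[0,1]$ is then largest at $t=0$, so its right
derivative there, which is $S(p)(y-p)$, is at most $0$.

This variant has no cases at all, but it rests on the extreme value
theorem and the fundamental theorem of calculus. For that reason we regard
the proof by \eqref{eq:sup} as the simpler one.

\section{Examples of discontinuous moves}\label{sec:examples}

\subsection{Upward jumps}

The proof of Theorem~\ref{thm:main} works for all labels $y\in[0,1]$, and
it uses continuity only through the inequalities
\[
  \limsup_{q\uparrow p}S(q)\le S(p)\quad(p>0),
  \qquad
  S(p)\le\liminf_{q\downarrow p}S(q)\quad(p<1).
\]
So \eqref{eq:sup} also defeats stakes that jump upward. Downward jumps
cannot be allowed in general. If $S=1$ on $[0,\frac12)$ and $S=-1$ on
$[\frac12,1]$, Reality can give Skeptic at least $\frac12$ whatever the
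forecast; this is Dawid's counter-example, discussed in
\cite[\S4.4]{VTS}.

\subsection{Lower semicontinuous gains}

Suppose that Skeptic's gain is a real number $f(p,y)$, lower
semicontinuous in $p$, with
\begin{equation}\label{eq:fair}
  pf(p,1)+(1-p)f(p,0)\le0\qquad\text{for all }p\in[0,1].
\end{equation}
Put $A:=\{q:f(q,1)>0\}$ and $p:=\sup A$. By \eqref{eq:fair}, the closed
set $\{q:f(q,0)\le0\}$ contains $A\cup\{0\}$, and the closed set
$\{q:f(q,1)\le0\}$ contains $(p,1]\cup\{1\}$. Both therefore contain $p$,
and Skeptic gains nothing. This is the binary case of Levin's lemma
\cite{Levin}, in the form of \cite[Theorem 1]{Vunified}.

\section{Bisection algorithm}\label{sec:algorithm}

The supremum \eqref{eq:sup} cannot in general be approximated from
finitely many values of $S$. For computation one can use the bisection
procedure of \cite[\S5]{VTS}, which is justified by the same two checks.

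Start from $[a_0,b_0]:=[0,1]$. Let $[a_{k+1},b_{k+1}]$ be the right half
of $[a_k,b_k]$ if $S$ is positive at the midpoint, and the left half
otherwise. Then $S(a_k)>0$ unless $a_k=0$, and $S(b_k)\le0$ unless
$b_k=1$. Let $p$ be the common limit of $a_k$ and $b_k$, and let $S$ be
continuous. If $y>p$, then $b_k<1$ for large $k$, so $S(p)\le0$. If $y<p$,
then $a_k>0$ for large $k$, so $S(p)\ge0$. Thus $p$ denies Skeptic any
gain, although it may differ from \eqref{eq:sup}.

\section{Related work and limits of the method}\label{sec:related}

Theorem~\ref{thm:main} is due to Vovk, Takemura, and Shafer \cite{VTS},
with antecedents in the work of Levin \cite{Levin} and of Kakade and
Foster \cite{KF}. The three-case argument reappears in Chernov and Vovk
\cite[Lemma 1]{CV}, as ``anticorrelation search'' in Perdomo and Recht
\cite[\S\S3--4]{PR}, and as the ``root rule'' in Noarov and Roth
\cite[\S3]{NR}. More general versions have been derived from Ky Fan's
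minimax theorem \cite{Vexperts}, the Knaster--Kuratowski--Mazurkiewicz
theorem \cite{Vunified}, and Brouwer's fixed point theorem
\cite[Theorem 4]{FH}.

The tools of this note are classical. Locating a change of sign by a least
upper bound goes back to Bolzano \cite{Bolzano}, and the set in
\eqref{eq:sup} is the one found in textbook proofs of his theorem. Similar
suprema give the fixed points of Tarski \cite{Tarski} and of Milgrom and
Roberts \cite{MR}; the condition on upward jumps in \S\ref{sec:examples}
comes from the latter paper. The calculus variant is the familiar passage
from an extremum to a variational inequality \cite{KS}. The closest hint
in \cite{VTS} itself is the remark, in its \S5, that bisection need not
evaluate $S_n$ at the endpoints.

Our contribution is only the observation that the supremum, taken with no
assumption on the signs of $S_n$, is already a defensive forecast, so that
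both the classification of Skeptic's moves and the intermediate value
theorem can be removed from the proof. We have not seen this in the
forecasting literature, although so elementary a fact may well have been
noticed before.

The method depends on the order of $[0,1]$, and no equally short proof
should be expected for three or more labels. There the forecasts form a
simplex, and the inequality $\langle S(p),y-p\rangle\le0$ extends by
linearity from its vertices to all its points $y$. Taking $S(p):=g(p)-p$
for a continuous map $g$ of the simplex into itself, and then $y:=g(p)$,
gives $g(p)=p$. So, as is well known, any proof of the multi-label theorem
is also a proof of Brouwer's.

\begin{thebibliography}{99}

\bibitem{Bolzano}
B.~Bolzano.
\emph{Rein analytischer Beweis des Lehrsatzes, dass zwischen je zwey
Werthen, die ein entgegengesetztes Resultat gew\"ahren, wenigstens eine
reelle Wurzel der Gleichung liege}. Prague, 1817.

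\bibitem{CV}
A.~Chernov and V.~Vovk.
Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.

\bibitem{FH}
D.~P.~Foster and S.~Hart.
Forecast hedging and calibration.
\emph{Journal of Political Economy}, 129, 2021. arXiv:2210.07169.

\bibitem{KF}
S.~M.~Kakade and D.~P.~Foster.
Deterministic calibration and Nash equilibrium.
In \emph{Proceedings of COLT}, 2004.

\bibitem{KS}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
Academic Press, 1980.

\bibitem{Levin}
L.~A.~Levin.
Uniform tests of randomness.
\emph{Soviet Mathematics Doklady}, 17:337--340, 1976.

\bibitem{MR}
P.~Milgrom and J.~Roberts.
Comparing equilibria.
\emph{American Economic Review}, 84:441--459, 1994.

\bibitem{NR}
G.~Noarov and A.~Roth.
Defensive boosting for online probabilistic forecasting.
arXiv:2608.13554, 2026.

\bibitem{PR}
J.~C.~Perdomo and B.~Recht.
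In defense of defensive forecasting. arXiv:2506.11848, 2025.

\bibitem{Propp}
J.~Propp.
Real analysis in reverse.
\emph{American Mathematical Monthly}, 120:392--408, 2013. arXiv:1204.4483.

\bibitem{Tarski}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\bibitem{Vunified}
V.~Vovk.
Continuous and randomized defensive forecasting: unified view.
arXiv:0708.2353, 2007.

\bibitem{Vexperts}
V.~Vovk.
Defensive forecasting for optimal prediction with expert advice.
arXiv:0708.1503, 2007.

\bibitem{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting. arXiv:cs/0505083, 2005.

\end{thebibliography}
\end{document}
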